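# A complete characterization of structural justifications for TSLS and its machine learning variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which causal structures make two-stage least-squares (TSLS) consistent, and which instruments and covariates may be entered flexibly? We answer this question for every acyclic causal graph, with latent variables, whose edges act on conditional means linearly, nonlinearly, or not at all. One criterion, checkable in linear time, is necessary and sufficient for every mixture of linear and nonparametric instruments and controls. It shows that partial mean-independence can hold without any coincidence among parameters, and that a flexible first stage and flexible controls can each destroy consistency. For heterogeneous effects, we characterize when linear TSLS with a binary instrument is a positively weighted average of complier effects. Finally, in standard just-identified designs, when the graph does not justify linear TSLS, no estimator is uniformly consistent without further restrictions.

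Keywords: Two-stage least-squares, partial mean-independence, partially linear regression, d-separation

## 1. Introduction

Every instrumental variables regression takes a position on functional form. Most applications enter both instruments and covariates linearly. Machine learning makes it easy to enter either of them flexibly. These choices define different estimands, and the usual argument for an instrument, that it is as good as random given the covariates, does not say which of them are causal.

Two justifications for linear TSLS are well known: the baseline outcome is linear in the covariates, or the conditional mean of the instrument is. Blandhol, Bonney, Mogstad and Torgovitsky (2022) show that the latter condition, *rich covariates*, is necessary when outcomes are unrestricted. Chen, Chen and Lewis (2024, henceforth CCL) propose a third justification, *partial mean-independence*, under which nonlinear functions of the instrument are valid and nonlinear functions of the covariates need not be. They use it to support a first stage that is flexible in the instrument and linear in the covariates. They also acknowledge that it can be knife-edge. Like the TSLS moment condition itself, it asserts an orthogonality without saying what would produce it.

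This paper determines when such orthogonalities follow from causal structure. The researcher states which variables affect which, and which of these effects are linear in the mean. We call a specification *justified* if it recovers the causal effect under every distribution consistent with those statements. Our main result (Theorem 2.3) characterizes when two partially linear regressions leave the same residual covariance. The bias of TSLS is proportional to a difference of two such covariances. We therefore obtain one necessary and sufficient criterion for linear TSLS, overidentified or not, for the partially linear first stage of CCL, for double machine learning, and for every specification in between.

Two further results address natural objections. The first objection is that effects may be heterogeneous. Theorem 3.1 characterizes the graphs in which linear TSLS with a binary instrument is a positively weighted average of complier effects. The rich covariates condition is the case in which every covariate may modify the effect. The second objection is that a better estimator might succeed where TSLS fails. Theorem 3.2 shows that, in standard just-identified designs, any bias of TSLS that the graph permits forces a worst-case error at least half as large on *every* estimator.

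Graphical criteria are well developed at the two extremes of functional form. For nonparametric adjustment, see Shpitser, VanderWeele and Robins (2010), and Pearl and Paz (2014), who compare two adjustment sets. For instruments in fully linear models, see Brito and Pearl (2002) and Henckel, Buttenschön and Maathuis (2024). Between the extremes, the closest work is Spirtes (2013), who extends the trek separation theorem of Sullivant, Talaska and Draisma (2010) to partially nonlinear models. The idea that linearity matters only downstream of a separating set is his. His results concern ranks of submatrices of the ordinary covariance matrix, and cover neither nonparametric regressors nor the comparison of two regressions. Our proofs also borrow a martingale decomposition of covariances from Kela, von Prillwitz, Åberg, Chaves and Gross (2020), and the device of hiding one variable in the fine digits of another from Shah and Peters (2020).

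Section 2 sets up the model and states the criterion. Section 3 treats heterogeneous effects and other estimators. Section 4 gives examples. All proofs are in Appendix A.

## 2. Partially linear IV specifications

Consider an outcome $Y$, a scalar treatment $W$, instruments $Z$, and covariates $X$. Except in Section 3.1, the effect is constant:
$$Y=\beta_0W+U,$$
where $U$ is the baseline potential outcome.

The variables $W$ and $U$, the components of $Z$ and $X$, and any latent variables form a real random vector $V=(V_v)_{v\in\mathcal V}$. It is indexed by the nodes of a finite directed acyclic graph $\mathcal G$. We use the same symbol for a named variable and its node. Each edge has one of three types:

- *linear*, written $u\to v$;
- *nonlinear*, written $u\Rightarrow v$;
- *spread*, written $u\dashrightarrow v$.

Let $\mathrm{pa}(v)$ be all parents of $v$, and let $\mathrm{li}(v)$ and $\mathrm{nl}(v)$ be its linear and nonlinear parents. Let $\mathrm{an}(A)$ consist of $A$ and its ancestors.

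**Assumption 2.1** (Causal structure). *The vector $V$ has finite second moments, and $V_v=\phi_v(V_{\mathrm{pa}(v)},\omega_v)$ for measurable $\phi_v$ and independent $\omega_v$. For some constants $\gamma_{uv}$ and measurable functions $h_v$,*
$$\mathbb E[V_v\mid V_{\mathrm{pa}(v)}]=\sum_{u\in\mathrm{li}(v)}\gamma_{uv}V_u+h_v(V_{\mathrm{nl}(v)}).\tag{1}$$

Let $\mathcal P(\mathcal G)$ be the set of such distributions. Only conditional means are restricted, so heteroskedasticity and discrete variables are allowed. A spread parent may change any feature of the distribution of its child except the mean.

**Definition 2.1.** A *specification* $S=(F,L)$ is a pair of disjoint sets of nodes, entered flexibly and linearly, respectively. Let $\Pi_S$ be the $L^2$ projection onto functions of the form $g(V_F)+\eta'V_L$. The residual covariance of nodes $a,b$ is
$$c_S(a,b)=\mathbb E[(V_a-\Pi_SV_a)(V_b-\Pi_SV_b)].$$

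An IV regression consists of a specification $S$ for the controls and a specification $S'$ that adds the instruments, each either flexibly or linearly. Its excluded first-stage prediction and its estimand are
$$\Upsilon=\Pi_{S'}W-\Pi_SW,\qquad \beta(S,S')=\frac{\mathbb E[\Upsilon Y]}{\mathbb E[\Upsilon W]}=\beta_0+\frac{c_S(W,U)-c_{S'}(W,U)}{\mathbb E[\Upsilon^2]}.\tag{2}$$
The familiar cases are the following.

| Estimator | $S$ | $S'$ |
|---|---|---|
| Linear TSLS | $(\emptyset,X)$ | $(\emptyset,X\cup Z)$ |
| Partially linear first stage (CCL, Section 3.3) | $(\emptyset,X)$ | $(Z,X)$ |
| Partially linear IV (Chernozhukov *et al.*, 2018) | $(X,\emptyset)$ | $(X,Z)$ |
| Fully saturated TSLS | $(X,\emptyset)$ | $(X\cup Z,\emptyset)$ |

We say that $\mathcal G$ *justifies* $(S,S')$ if $\beta(S,S')=\beta_0$ for every $P\in\mathcal P(\mathcal G)$ with $\mathbb E[\Upsilon^2]>0$.

**Definition 2.2.** The *expanded graph* $\mathcal G^+$ has three nodes for each $v\in\mathcal V$: the *level* $v$, the *star* $v^*$, and the *shock* $\varepsilon_v$. Its edges, all of one type, are
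$$\varepsilon_v\to v,\qquad \varepsilon_v\to v^*,$$
$$u\to v\ \ (u\in\mathrm{li}(v)),\qquad u^*\to v\ \ (u\in\mathrm{nl}(v)),\qquad u^*\to v^*\ \ (u\in\mathrm{pa}(v)).$$
The *conditioning set* of $S=(F,L)$ is $C(S)=L\cup F\cup F^*$, where $F^*=\{f^*:f\in F\}$.

The star $v^*$ represents the nonlinear functions of $V_v$. Every edge transmits these, even a linear one. A linear control intercepts only the level, while a flexible control intercepts both the level and the star.

A *walk* is a sequence of successively adjacent nodes, with repetitions allowed. An interior occurrence of a node is a *collider* if both neighboring edges point into it. A walk is *open given $C$* if every collider is in $C$ and no other interior occurrence is. We write $A\perp B\mid C$ if no walk in $\mathcal G^+$ between $A$ and $B$ is open given $C$. This is ordinary d-separation (Shachter, 1998).

**Theorem 2.3.** *Let $S,S'$ be any two specifications, with conditioning sets $C,C'$. Let $a,b$ be nodes, possibly equal, that appear in neither. The following are equivalent:*

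*(1) $c_S(a,b)=c_{S'}(a,b)$ for every $P\in\mathcal P(\mathcal G)$.*

*(2) No walk from $a$ to $b$ in $\mathcal G^+$ that is open given $C$, or open given $C'$, visits the symmetric difference $C\triangle C'$.*

*If (2) fails, then (1) fails at a distribution with finite support and nonsingular covariance matrix.*

**Corollary 2.4.** *The graph $\mathcal G$ justifies the IV regression $(S,S')$ if and only if no walk from $W$ to $U$ in $\mathcal G^+$ that is open given $C(S)$, or open given $C(S')$, visits $C(S')\setminus C(S)$.*

The criterion takes linear time to check. Whether an open walk can continue along an edge depends only on its current node and on whether it arrived by an arrowhead. A forward search from $a$ and a backward search from $b$ over these states therefore find all nodes that lie on open walks.

Failure of the criterion is not an isolated event. On the finite ranges of the counterexample, the equality fails for almost every choice of conditional probability tables satisfying equation (1); see Remark A.5.

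The theorem says that a nonlinear system on $\mathcal G$ and a linear Gaussian system on $\mathcal G^+$ entail the same equalities between two specifications. This is not because the first can be rewritten as the second. For example, in a Gaussian system the variances explained by two independent regressors add up, and an interaction destroys that identity.

**2.1. Restrictions on the baseline outcome.** Setting $a=b$ determines when enlarging a regression leaves it unchanged.

**Corollary 2.5.** *Suppose $C\subseteq C'$ in Theorem 2.3. Then $\Pi_SV_a=\Pi_{S'}V_a$ for every $P\in\mathcal P(\mathcal G)$ if and only if $a\perp C'\setminus C\mid C$.*

Write $\mathbb L$ for linear projection with an intercept, and $\mathbb{PL}[\,\cdot\mid Z;X]$ for $\Pi_{(Z,X)}$. The four restrictions compared by CCL become four separations in a single graph.

| Restriction | Holds throughout $\mathcal P(\mathcal G)$ iff |
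|---|---|
| $\mathbb L[U\mid Z,X]=\mathbb L[U\mid X]$ | $U\perp Z\mid X$ |
| $\mathbb{PL}[U\mid Z;X]=\mathbb L[U\mid X]$ | $U\perp Z,Z^*\mid X$ |
| $\mathbb E[U\mid Z,X]=\mathbb L[U\mid X]$ | $U\perp Z,Z^*,X^*\mid X$ |
| $\mathbb E[U\mid Z,X]=\mathbb E[U\mid X]$ | $U\perp Z,Z^*\mid X,X^*$ |

The second row is partial mean-independence. A graph that entails the second row but not the third makes every function of $Z$ a valid instrument without entailing the textbook linear model. Example 4.1 is such a graph.

## 3. Heterogeneous effects and other estimators

**3.1. Heterogeneous effects.** Let $Z$ and $W$ be binary. In this subsection $\mathcal G$ describes only the predetermined variables $V$, which comprise the covariates $X$ and any latent variables. Fix sets $J\subseteq X$ and $M\subseteq\mathcal V$.

**Assumption 3.1** (Heterogeneous effects). *The distribution of $V$ is in $\mathcal P(\mathcal G)$, and the following hold.*

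*(1) For some $\psi$ and $h$, $\ \mathrm P(Z=1\mid V,Y(\cdot),W(\cdot))=m(X)\equiv\psi'X+h(X_J)\in(0,1)$.*

*(2) For some $\eta$, $Y(w)=\eta'X+Y^\circ(w)$ with $Y^\circ(w)$ square-integrable. The distribution of $(Y^\circ(\cdot),W(\cdot))$ given $V$ depends only on $V_M$.*

*(3) $W(1)\ge W(0)$.*

Thus the propensity score may be nonlinear in $X_J$, and effects and compliance may vary with $V_M$. Write $\tau=Y(1)-Y(0)$, and let $D=W(1)-W(0)$ indicate compliers.

The *sources* of a covariate $x$ are the nodes $u$ for which $\mathcal G^+$ has a directed path from $\varepsilon_u$ to $x$ with no covariate level in its interior. Let $\bar J$ be the smallest set of covariates that contains

- every covariate with a source in $\mathrm{an}(J)$, and
- every covariate that shares a source with a member of $\bar J$.

These are the covariates that a linear regression can use in fitting $h(X_J)$. Each covariate is its own source, so $J\subseteq\bar J$.

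**Theorem 3.1.** *Let $\beta_{\rm TSLS}$ be the linear TSLS estimand.*

*(1) Suppose $\mathrm{an}(\bar J)\cap\mathrm{an}(M)=\emptyset$. Then in every model satisfying Assumption 3.1 with $\mathbb E[D]>0$,*
$$\beta_{\rm TSLS}=\frac{\mathbb E[\kappa D\tau]}{\mathbb E[\kappa D]},\qquad \kappa=\mathbb E[m(1-m)\mid V_M]+\mathbb E\big[(m-\mathbb L[m\mid X])^2\big]>0.$$

*(2) Otherwise, there is a model satisfying Assumption 3.1 in which everyone is a complier, $Y(0)=0$, and $\tau>0$, yet $\beta_{\rm TSLS}<0$.*

If $M\supseteq X$, the condition reduces to $J=\emptyset$, which is the rich covariates condition of Blandhol *et al.* (2022). In general, the theorem says exactly how far restrictions on heterogeneity can substitute for that condition.

**3.2. Other estimators.** Return to constant effects, and let $Z$ be scalar. We observe $N$ independent copies of $(Y,W,Z,X)$.

**Assumption 3.2** (Standard design). *There is a latent node $H$ such that $H$ and every covariate are linear or nonlinear parents of both $W$ and $U$. The instrument is a linear or nonlinear parent of $W$. None of $H,W,U$ is an ancestor of $Z$ or of a covariate.*

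The graph that generates $(Z,X)$ is arbitrary, and so are its other effects on $U$ and $W$.

**Theorem 3.2.** *Let Assumption 3.2 hold. Take any $P\in\mathcal P(\mathcal G)$ and $\beta_0$ for which $\Sigma=\mathrm{Var}(Y,W,Z,X)$ is nonsingular and the linear first-stage coefficient on $Z$ is nonzero. Let $\beta_1$ be the linear TSLS estimand.*

*For every $N$, every $\epsilon>0$ and every estimator $\hat\beta_N$, there are $P'\in\mathcal P(\mathcal G)$ and a true effect $\beta'\in\{\beta_0,\beta_1\}$ under which the observed covariance matrix is within $\epsilon$ of $\Sigma$ and*
$$\mathrm P'\Big(|\hat\beta_N-\beta'|\ge\tfrac12|\beta_1-\beta_0|\Big)\ge\tfrac12-\epsilon.$$
*The fourth moments of $P'$ are bounded uniformly in $N$ and $\epsilon$.*

Together with Theorem 2.3, this gives a dichotomy for standard designs. Either the graph justifies linear TSLS, or no estimator is uniformly consistent, even with a strong instrument and bounded fourth moments.

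In the second case flexible controls may still identify $\beta_0$, and Corollary 2.4 says when they do. Uniform guarantees then require something beyond the graph, such as smoothness, a bound on the number of covariate cells, or a convergence rate for the learner. This is an obstruction of the kind found by Robins and Ritov (1997) and Shah and Peters (2020). What Theorem 3.2 adds is that the obstruction arises exactly when linear TSLS is unjustified, and that the bias of TSLS bounds its size from below.

## 4. Examples

Except in Example 4.4, each graph includes $Z\Rightarrow W$ and a latent confounder $H$ with $H\Rightarrow W$ and $H\Rightarrow U$.

**Example 4.1** (Partial mean-independence without coincidence). Let $A$ be latent, and add
$$A\Rightarrow Z,\qquad A\Rightarrow X,\qquad H\dashrightarrow X,\qquad X\to U.$$
The confounder changes the dispersion of the covariate but not its mean. Here $U\perp Z,Z^*\mid X$. Partial mean-independence therefore holds for all mechanisms, and both linear TSLS and the first stage of CCL are justified.

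The covariate is needed, because $Z\leftarrow A^*\to X\to U$ is open without it. Nonlinear functions of $X$ are not valid instruments in general, because of $X^*\leftarrow H^*\to U$. So all three requirements that CCL place on a justification are met.

Controlling flexibly for $X$ is *not* justified, since it opens
$$W\leftarrow Z^*\leftarrow\varepsilon_Z\to Z\leftarrow A^*\to X^*\leftarrow H^*\to U.$$

**Example 4.2** (A harmful first stage). Add $X\to Z$ and $X\Rightarrow U$, so that covariates are rich. Then $U\perp Z\mid X$, and linear TSLS is justified. But $W\leftarrow Z^*\leftarrow X^*\to U$ is open given $X$, so the partially linear first stage is not. A researcher who trusts TSLS therefore need not accept partial mean-independence.

**Example 4.3** (One flexible control). Let $X_1\Rightarrow X_2\Rightarrow\cdots\Rightarrow X_p$. Let $Z$ be nonlinear in $X_1,\dots,X_j$ and $U$ nonlinear in $X_j,\dots,X_p$, with each linear in the remaining covariates. Linear TSLS is not justified, because of $Z\leftarrow X_j^*\to U$. However, $U\perp Z\mid X,X_j^*$. Entering $X_j$ flexibly and everything else linearly is justified. One-dimensional nonparametric regressions suffice, however large $p$ is.

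**Example 4.4** (Consistency without a valid instrument). There are no covariates, $A$ and $H$ are latent, and all edges are linear:
$$W\leftarrow A\to Z_1\leftarrow Z_2\to U,\qquad W\leftarrow H\to U.$$
Both instruments are generically correlated with $U$. Yet the centered first-stage prediction is always proportional to the centered value of $Z_1-\gamma_{Z_2Z_1}Z_2$, which is uncorrelated with $U$. So TSLS with both instruments is justified.

Separation of the instruments from $U$ is thus not necessary for consistency, even in linear models. This qualifies the necessity claim in Theorem 3.2 of Henckel *et al.* (2024, arXiv version).

## 5. Conclusion

Whether a causal structure justifies an IV specification, linear or flexible, is decided by the open walks of one expanded graph. Rich covariates, the textbook linear model, and partial mean-independence are different ways of meeting that one criterion. With heterogeneous effects, positive weights require a separate condition, which we have characterized for linear TSLS with a binary instrument.

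These results take the graph as given. Further knowledge, such as Gaussian errors or a covariate being binary, preserves every justification found here and may supply others.

## Appendix A. Proofs

We use the global Markov property in the following form (Lauritzen, Dawid, Larsen and Leimer, 1990). Let $A$ be a set of nodes containing all its ancestors. Its *moral graph* joins two nodes if both belong to $\{v\}\cup\mathrm{pa}(v)$ for some $v\in A$. If $F\subseteq A$ separates two sets of nodes in this graph, then the corresponding variables are independent given $V_F$.

**A.1. Residual covariances.** Fix $P\in\mathcal P(\mathcal G)$ and a set of nodes $F$. Put
$$r_v=V_v-\sum_{u\in\mathrm{li}(v)}\gamma_{uv}V_u=h_v+e_v,\qquad \mathbb E[e_v\mid V_{\mathrm{pa}(v)}]=0.$$
A bar denotes subtraction of the conditional mean given $V_F$. Let $\Omega^F_{st}=\mathbb E[\bar r_s\bar r_t]$.

A directed path in $\mathcal G$ is *$F$-free* if no node on it, except possibly the last, is in $F$. For $u\notin F$, write $u\rightsquigarrow v$ if there is such a path, possibly trivial, from $u$ to $v$. For $v\notin F$, let
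$$T(v)=\{v\}\cup\{u:u\rightsquigarrow w\text{ for some }w\in\mathrm{nl}(v)\setminus F\}.$$

Partition $\mathcal V\setminus F$ into *blocks*, using the finest partition that puts $u,u'$ together whenever $u\rightsquigarrow f$ and $u'\rightsquigarrow f$ for some $f\in F$. A block $B$ is of one of two kinds:

- $B\subseteq\mathrm{an}(F)$. Its *input* is $V_B$.
- $B=\{v\}$ with $v\notin\mathrm{an}(F)$. Its *input* is $\omega_v$.

For each $v\in\mathrm{an}(F)$, the set $(\{v\}\cup\mathrm{pa}(v))\setminus F$ lies within one block. By the Markov property, the inputs are therefore mutually independent given $V_F$. By induction along the graph, each $V_v$ with $v\notin F$ is a function of $V_F$ and of the inputs of blocks containing some $u\rightsquigarrow v$.

Starting from $V_F$, reveal the inputs one at a time. Take first the blocks in $\mathrm{an}(F)$, and then the others in any topological order. Let $\Delta_B$ be the martingale increment operator for block $B$. For $s,t\notin F$, let $K^F_{st}$ be the union of the blocks that meet both $T(s)$ and $T(t)$.

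**Lemma A.1.** *(i) For $v\notin F$, $\Delta_Br_v=0$ unless $B$ meets $T(v)$.*

*(ii) Form $V'$ by redrawing the inputs of the blocks in $K^F_{st}$ from their law given $V_F$, keeping $V_F$ and the other inputs fixed. Then*
$$\Omega^F_{st}=\mathbb E\big[r_s(V)\,(r_t(V)-r_t(V'))\big].$$
*In particular, $\Omega^F_{st}=0$ if $K^F_{st}$ is empty.*

*Proof.* (i) Given $V_F$, the term $h_v$ depends only on inputs of blocks that meet $T(v)$. By independence it has no other increments. If $v\in\mathrm{an}(F)$, then $e_v$ depends only on $V_F$ and the input of the block of $v$. Otherwise, $e_v$ has conditional mean zero until $\omega_v$ is revealed, and is known afterwards. In both cases its only increment is at the block of $v$.

(ii) Let $Q$ integrate out the inputs of the blocks in $K^F_{st}$, given $V_F$. The right side equals
$$\mathbb E[r_sr_t]-\mathbb E[Qr_s\,Qr_t]=\Omega^F_{st}-\mathbb E[Q\bar r_s\,Q\bar r_t].$$
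By conditional independence, $Q$ commutes with every $\Delta_B$, and $Q\Delta_B=0$ for $B\subseteq K^F_{st}$. Hence
$$\mathbb E[Q\bar r_s\,Q\bar r_t]=\sum_{B\not\subseteq K^F_{st}}\mathbb E[Q\Delta_Br_s\cdot Q\Delta_Br_t].$$
Every term vanishes by (i). □

For $s,t\notin F$, an *$F$-bridge* from $s$ to $t$ is a walk in $\mathcal G^+$ of the form
$$s\leftarrow\cdots\leftarrow\varepsilon_{u_0}\to\cdots\to f_1^*\leftarrow\cdots\leftarrow\varepsilon_{u_1}\to\cdots\to f_k^*\leftarrow\cdots\leftarrow\varepsilon_{u_k}\to\cdots\to t.$$
Here $k\ge0$, each $f_i\in F$, each $u_i\notin F$, and all omitted nodes are stars outside $F^*$. A directed path through such stars leads from $\varepsilon_u$ to $s$ exactly when $u\in T(s)$. It leads from $\varepsilon_u$ to $f^*$ exactly when $u\rightsquigarrow f$. Therefore
$$K^F_{st}=\{u:\varepsilon_u\text{ lies on an }F\text{-bridge from }s\text{ to }t\}.\tag{3}$$

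**Lemma A.2.** *Let $s,t\notin F\cup F'$. If no $F$-bridge and no $F'$-bridge from $s$ to $t$ visits $(F\triangle F')^*$, then $\Omega^F_{st}=\Omega^{F'}_{st}$.*

*Proof.* For each $\varepsilon_u$ on a bridge, either $u^*$ is also on it or $u\in\{s,t\}$. So the $F$-bridges and the $F'$-bridges coincide. By (3), $K^F_{st}=K^{F'}_{st}$. Call this set $K$. We show that the two redrawing operations of Lemma A.1 coincide.

Let $F_0$ be the set of nodes of $F\cup F'$ that can be reached from $K$ by an $(F\cup F')$-free path. Suppose $f\in F_0\cap F$ is reached from $u\in K$. Inserting the detour
$$\varepsilon_u\to\cdots\to f^*\leftarrow\cdots\leftarrow\varepsilon_u$$
into a bridge through $\varepsilon_u$ gives an $F$-bridge that visits $f^*$. Hence $f\in F'$. By symmetry, $F_0\subseteq F\cap F'$.

Let $A=\mathrm{an}(F\cup F')$ and $K_1=K\cap A$. Each node of $K_1$ reaches $F_0$ by an $(F\cup F')$-free path. So $K_1=K\cap\mathrm{an}(F)=K\cap\mathrm{an}(F')$, and both operations redraw $(V_{K_1},\omega_{K\setminus K_1})$. We need two facts.

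(a) *Every child $w\in A$ of a node $u\in K_1$ is in $K_1\cup F_0$.* If $w\in F\cup F'$, then $w\in F_0$. Otherwise $w$ has an $(F\cup F')$-free path to some $f\in F\cup F'$. Then so does $u$, and $f\in F_0$. Thus $w$ is in the block of $u$.

(b) *Every parent $p$ of a node of $K_1\cup F_0$ is in $K_1\cup(F\cap F')$.* Suppose $p\notin F$; the case $p\notin F'$ is symmetric. Then $p$ has an $F$-free path to some $f\in F_0$, and so does some node of $K$. Thus $p\in K\cap A$.

By (a) and (b), the set $F\cap F'$ separates $K_1$ from the rest of $A$ in the moral graph of $A$. So $V_{K_1}$ has the same conditional law given $V_F$ as given $V_{F'}$.

Both operations leave $V_{A\setminus K_1}$ unchanged. For the operation based on $F$, this holds on $\mathrm{an}(F)\setminus K_1$ by definition. It holds on $A\setminus\mathrm{an}(F)$ by induction, because these nodes are not in $K$ and, by (a), have no parent in $K_1$. The argument for $F'$ is the same.

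Outside $A$, both operations recompute $V$ from the structural equations with $\omega_{K\setminus K_1}$ redrawn. So $(V,V')$ has the same law under both, and Lemma A.1 applies. □

**A.2. Gaussian systems.** The next lemma is a form of the trek rule. For related expansions without cancellation, see Draisma, Sullivant and Talaska (2013).

**Lemma A.3.** *On any directed acyclic graph, let $G_j=\sum_{k\to j}\lambda_{jk}G_k+\sigma_j\zeta_j$, with independent standard normal $\zeta_j$ and $\sigma_j>0$. Let $a,b\notin C\cup C'$.*

*(i) If some walk from $a$ to $b$ is open given $C$, then $\mathrm{Cov}(G_a,G_b\mid G_C)\neq0$ for some $(\lambda,\sigma)$.*

*(ii) If such a walk visits $C\triangle C'$, then $\mathrm{Cov}(G_a,G_b\mid G_C)\ne\mathrm{Cov}(G_a,G_b\mid G_{C'})$ for some $(\lambda,\sigma)$.*

*Proof.* Let $R$ be the complement of $C$, let $\Lambda=(\lambda_{jk})$, and let $\Gamma=\mathrm{diag}(\sigma_j^2)$. Put
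$$\Psi=(I-\Lambda_{RR})^{-1}\Gamma_{RR}(I-\Lambda_{RR}')^{-1}.$$
Reading the conditional precision matrix from the joint density gives, for small $\lambda$,
$$\mathrm{Var}(G_R\mid G_C)=\big(\Psi^{-1}+\Lambda_{CR}'\Gamma_{CC}^{-1}\Lambda_{CR}\big)^{-1}=\sum_{k\ge0}(-1)^k\,\Psi\big(\Lambda_{CR}'\Gamma_{CC}^{-1}\Lambda_{CR}\Psi\big)^k.$$

The entries of $\Psi$ are sums over walks in $R$ without colliders. So the $(a,b)$ entry of the series is a sum over walks that are open given $C$. Each walk contributes the product of

- $\lambda_e$ for each traversal of an edge $e$;
- $\sigma_j^2$ for each occurrence of a node $j$ with no arrowhead into it;
- $-\sigma_j^{-2}$ for each collider $j$.

Colliders are in $C$ and the other nodes are not. The monomial of a walk therefore determines its number of colliders, and hence its sign. Terms cannot cancel, which proves (i).

For (ii), let the walk visit $d\in C\triangle C'$. If $d\in C\setminus C'$, its monomial has a negative power of $\sigma_d$. If $d\in C'\setminus C$, its monomial contains an edge out of $d$. Neither is possible for a walk that is open given $C'$. So the two series differ. □

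A *Gaussian system on $\mathcal G^+$* assigns scalars to the levels and finite-dimensional vectors to the stars and shocks. The shocks are independent centered Gaussian vectors. Each other coordinate $G_j$ is a linear function of the coordinates of its parents, plus independent noise $\sigma_j\zeta_j$ with $\sigma_j>0$. Write $G_{\mathcal V}$ for the vector of levels.

**Lemma A.4.** *Fix a Gaussian system on $\mathcal G^+$. There are finitely supported $P_{\delta,\theta}\in\mathcal P(\mathcal G)$, indexed by $\delta=2^{-k}$ and a parameter $\theta$, with uniformly bounded fourth moments, such that the following hold as $\delta\to0$.*

*(i) For every $F$, $\ \mathbb E[\mathrm{Var}(V\mid V_F)]\to\mathrm{Var}(G_{\mathcal V}\mid G_F,G_{F^*})$, uniformly in $\theta$.*

*(ii) For a suitable distribution of $\theta$ and every $N$, the mixture of $P_{\delta,\theta}^{\otimes N}$ converges in total variation to the law of $N$ independent copies of $G_{\mathcal V}$.*

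*Proof. Construction.* Divide $\mathbb R$ into cells $[i\delta,(i+1)\delta)$. Let $\mathrm{mid}(y)$ be the midpoint of the cell containing $y$. If $d$ is uniform on $(-\delta/2,\delta/2)$, then $\mathbb E[\mathrm{mid}(y+d)]=y$.

Let $\iota$ be an injection from the countable set of finite vectors of midpoints into $[0,1)$. Let $\theta$ assign a number $\theta_{v,\mu}\in[0,1)$ to each $v\in\mathcal V$ and each midpoint $\mu$. Take independent copies $d_j$ of $d$ and independent random signs $\xi_v$.

Proceed through $\mathcal V$ in topological order, treating $v^*$ before $v$. For each non-shock coordinate $j$ and each level $v$, set
$$y_j=\sum_k\lambda_{jk}\hat y_k+\sigma_j\zeta_j+d_j,\qquad \mu_j=\mathrm{mid}(y_j),$$
$$V_v=\mu_v+\frac\delta2\,\xi_v\,\mathrm{frac}\big(\iota(\mu_{v^*})+\theta_{v,\mu_v}\big).\tag{4}$$
Here $\hat y_k$ is the shock itself if $k$ is a shock coordinate, $\mu_k$ if $k$ is a star coordinate, and $V_k$ if $k$ is a level. Before running the recursion, replace by zero any shock coordinate or $\zeta_j$ whose absolute value exceeds $1/\delta$. Let $P_{\delta,\theta}$ be the law of $V$.

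This law has finite support. Its fourth moments are uniformly bounded, because $\|V\|$ is at most a constant times one plus the norm of the Gaussian inputs.

By (4), $V_u$ determines $\mu_u$ and $\mu_{u^*}$. So $V_v$ is a function of $V_{\mathrm{pa}(v)}$ and of randomness belonging to $v$. Since the rounding is unbiased and the noises are symmetric,
$$\mathbb E[V_v\mid V_{\mathrm{pa}(v)}]=\sum_{u\in\mathrm{li}(v)}\lambda_{vu}V_u+\sum_{u\in\mathrm{nl}(v)}\lambda_{vu^*}'\mu_{u^*}.$$
Thus $P_{\delta,\theta}\in\mathcal P(\mathcal G)$.

*Comparison with the Gaussian system.* Define $\tilde V$ by (4) with $\tilde\mu_j=\mathrm{mid}(G_j)$ in place of $\mu_j$. We claim that the total variation distance between the laws of $V$ and $\tilde V$ tends to zero, uniformly in $\theta$.

Truncation occurs with probability tending to zero, so we may ignore it. Condition on the shocks, the $d_j$, and the signs. For non-shock coordinates, $|\hat y_k-y_k|\le\delta$. So $y$ follows the same Gaussian recursion as $G$, with each conditional mean shifted by $O(\delta)$. By the chain rule, the Kullback–Leibler divergence between their laws is $O(\delta^2)$. The map from $y$ to $V$ is the same as the map from $G$ to $\tilde V$. The claim follows from Pinsker's inequality.

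*Part (i).* The signs are independent of $G$. Martingale convergence along the dyadic partitions therefore gives
$$\mathbb E[G_{\mathcal V}\mid\tilde V_F]=\mathbb E[G_{\mathcal V}\mid\tilde\mu_F,\tilde\mu_{F^*}]\longrightarrow\mathbb E[G_{\mathcal V}\mid G_F,G_{F^*}]\quad\text{in }L^2.$$
Also $|\tilde V_v-G_v|\le\delta$. So (i) holds for $\tilde V$.

To pass to $V$, fix a vector $\ell$ and consider $\min_g\mathbb E[(\ell'V-g(V_F))^2]$. Clipping $\ell'V$ to $[-t,t]$ changes the square root of this minimum by $O(1/t)$ under either law, by the fourth moment bound. After clipping, we may take $|g|\le t$. The two minima then differ by at most $4t^2$ times the total variation distance. Let $\delta\to0$ and then $t\to\infty$.

*Part (ii).* Draw the $\theta_{v,\mu}$ independently and uniformly. With probability tending to one, no two of the $N$ copies of any $G_v$ fall in the same cell. Conditional on any such realization of the Gaussian copies, each entry of $\theta$ is used at most once. All coordinates of the $N$ copies of $\tilde V$ are then independent and uniform on their cells.

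The mixture is thus within $o(1)$ of the law of $N$ independent draws from the histogram approximation to the density of $G_{\mathcal V}$. That approximation converges in $L^1$. □

**A.3. Proofs for Section 2.**

*Proof of Theorem 2.3.* (2) ⟹ (1). Fix $P\in\mathcal P(\mathcal G)$ and $S=(F,L)$. A *stem* of $x\notin F$ is a directed path of linear edges ending at $x$, possibly trivial, whose nodes other than $x$ lie outside $F\cup L$. For a stem $p$, let $s(p)$ be its first node and $\gamma_p$ the product of its coefficients. Put
$$\rho_x=\sum_{\text{stems }p\text{ of }x}\gamma_p\,r_{s(p)},\qquad R_{xy}=\mathbb E[\bar\rho_x\bar\rho_y]=\sum_{p,q}\gamma_p\gamma_q\,\Omega^F_{s(p)s(q)}.\tag{5}$$

By repeated substitution, $V_x-\rho_x$ is a linear combination of the variables in $F\cup L$ that precede $x$. So $\bar\rho_L$ and $\bar V_L$ have the same span. Hence $c_S(a,b)$ is the covariance of the residuals of $\bar\rho_a$ and $\bar\rho_b$ after projection on $\bar\rho_L$.

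A *link* from $x$ to $y$ is a walk in $\mathcal G^+$ that goes up a stem $p$ of $x$, crosses an $F$-bridge from $s(p)$ to $s(q)$, and goes down a stem $q$ of $y$. It has arrowheads at both ends. By Lemma A.1 and (3), only pairs $(p,q)$ that occur in a link contribute to (5).

An *$S$-chain* is a concatenation of one or more links that leads from $a$ to $b$ and has all its junctions in $L$. Every $S$-chain is open given $C$. Let $L_0$ be the set of all junctions of $S$-chains.

Join two nodes of $L$ if there is a link between them. Different components of the resulting graph span orthogonal spaces, and $L_0$ is the union of the components that are linked to both $a$ and $b$. Therefore
$$c_S(a,b)=R_{ab}-R_{aL_0}R_{L_0L_0}^{+}R_{L_0b},\tag{6}$$
where $+$ denotes the pseudoinverse. Every link that contributes to an entry in (6) is part of an $S$-chain. So (6) is determined by the $S$-chains, the coefficients $\gamma$, and the numbers $\Omega^F_{st}$ for the endpoints $s,t$ of bridges in those chains.

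Now assume (2), and write $S'=(F',L')$. We show that each $S$-chain is an $S'$-chain with the same decomposition. The chain avoids $C\triangle C'$, so it is also open given $C'$. In particular, each junction $x$ is in $F'\cup L'$. If $x\in F'$, inserting
$$x\leftarrow\varepsilon_x\to x^*\leftarrow\varepsilon_x\to x$$
gives a walk that is open given $C'$ and visits $x^*\in C'\setminus C$. This contradicts (2), so $x\in L'$. The other levels on the chain are outside $F'\cup L'$, so its stems are stems for $S'$. Its bridges avoid $(F\triangle F')^*$ and have endpoints outside $F'$, so they are $F'$-bridges.

By symmetry, $S$ and $S'$ have the same chains. Suppose $s,t$ are the endpoints of a bridge in a chain. Replacing that bridge by any $F$-bridge or $F'$-bridge from $s$ to $t$ gives an $S$-chain or an $S'$-chain. All these bridges therefore avoid $(F\triangle F')^*$, and Lemma A.2 gives $\Omega^F_{st}=\Omega^{F'}_{st}$. By (6), $c_S(a,b)=c_{S'}(a,b)$.

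(1) ⟹ (2). Suppose (2) fails. Lemma A.3(ii), with $C$ and $C'$ exchanged if necessary, gives a Gaussian system on $\mathcal G^+$ with
$$\mathrm{Cov}(G_a,G_b\mid G_C)\ne\mathrm{Cov}(G_a,G_b\mid G_{C'}).$$
Writing $\Sigma^F=\mathbb E[\mathrm{Var}(V\mid V_F)]$, we have
$$c_S(a,b)=\Sigma^F_{ab}-\Sigma^F_{aL}(\Sigma^F_{LL})^{+}\Sigma^F_{Lb}.$$
Under $P_{\delta,\theta}$, Lemma A.4(i) gives the limit of $\Sigma^F$, and the limit of $\Sigma^F_{LL}$ is nonsingular. So $c_S(a,b)\to\mathrm{Cov}(G_a,G_b\mid G_C)$, and likewise for $S'$. For small $\delta$ the two residual covariances differ. Taking $F=\emptyset$ in the lemma shows that $\mathrm{Var}(V)$ is also nonsingular for small $\delta$. □

**Remark A.5** (Failure is generic). Define the range of each $V_v$ recursively, as the set of values that (4) can produce from any parent values in their ranges. These ranges are finite. The conditional probability tables on them that satisfy equation (1) at every parent configuration form a convex polytope. It contains the counterexample $P_0$.

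On the relative interior of the polytope the support of $V$ is fixed, so $c_S-c_{S'}$ is a rational function there. Along a segment from $P_0$ into the relative interior, $P_t\to P_0$ and $P_t\ge(1-t)^{|\mathcal V|}P_0$. Minimal mean squared errors therefore converge as $t\to0$, and so do residual covariances, by polarization. The rational function is thus not identically zero, and it vanishes only on a null set. ■

*Proof of Corollary 2.4.* Apply Theorem 2.3 to the bias formula (2). The numerator of the bias is $\mathbb E[\Upsilon U]$, so the denominator is positive whenever the numerator is nonzero. □

*Proof of Corollary 2.5.* The projections are nested, so they agree exactly when $c_S(a,a)=c_{S'}(a,a)$.

Suppose a walk from $a$ to $a$ violates condition (2) of Theorem 2.3. Its segment up to the first visit to $C'\setminus C$ is open given $C$, so the separation fails.

Conversely, take a walk from $a$ to $C'\setminus C$ that is open given $C$. Stop it at its first node $d$ in that set, and retrace it to $a$. The result is open given $C'$ if $d$ is a collider, and open given $C$ otherwise. □

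**A.4. Proofs for Section 3.** We now take $F=\emptyset$. Blocks are then single nodes, and $\Delta_u$ is the increment from revealing $\omega_u$.

*Proof of Theorem 3.1.* (1) Define $\rho_x$ by (5) with $L=X$. The sources of $x$ form the union of the sets $T(s(p))$ over its stems $p$. By Lemma A.1(i), $\rho_x$ has increments only at sources of $x$. Likewise $h=h(X_J)$ has increments only in $\mathrm{an}(J)$.

Let $I$ consist of $\mathrm{an}(J)$ and all sources of members of $\bar J$. Then $I\subseteq\mathrm{an}(\bar J)$. For $y\in X\setminus\bar J$, the variable $\rho_y$ has no increments in $I$, so it is uncorrelated with $h$ and with $\rho_{\bar J}$. Since $\rho_X$ and $X$ have the same span,
$$\tilde h\equiv m-\mathbb L[m\mid X]=h-\mathbb L[h\mid\rho_{\bar J}].$$
This variable is centered and has increments only in $I$.

The pair $(h,\rho_{\bar J})$ is a function of $\omega_{\mathrm{an}(\bar J)}$, which is independent of $V_M$. Hence
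$$\mathbb E[\tilde h\mid V_M]=0,\qquad \mathbb E[\tilde h\rho_{\bar J}\mid V_M]=0,\qquad \mathbb E[\tilde hh\mid V_M]=\mathbb E[\tilde h^2].$$

Choose a topological order that begins with $\mathrm{an}(M)$. All increments of $\tilde h$ come after $\mathrm{an}(M)$, and none occurs at a node where $\rho_y$ has one, for $y\in X\setminus\bar J$. Conditional orthogonality of martingale increments gives $\mathbb E[\tilde h\rho_y\mid V_M]=0$. So $\mathbb E[\tilde hX\mid V_M]=0$, and therefore $\mathbb E[\tilde hm\mid V_M]=\mathbb E[\tilde h^2]$.

The residualized instrument is $\tilde Z=Z-m+\tilde h$. It satisfies
$$\mathbb E[\tilde Z\mid V_M]=0,\qquad \mathbb E[\tilde ZZ\mid V_M]=\kappa.$$
Now $W=W(0)+ZD$ and $Y=\eta'X+Y^\circ(W(0))+ZD\tau$. Under Assumption 3.1, $(Y^\circ(\cdot),W(\cdot))$ is independent of $(Z,V)$ given $V_M$. Thus $\mathbb E[\tilde ZY]=\mathbb E[\kappa D\tau]$ and $\mathbb E[\tilde ZW]=\mathbb E[\kappa D]$.

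(2) Choose $x\in\bar J$ and $u\in\mathrm{an}(x)\cap\mathrm{an}(M)$.

*A linear system.* In $\mathcal G^+$, delete the edges out of covariate levels, and add a node $h$ with parents $J^*$. By the definition of $\bar J$, there is a sequence of distinct covariates ending at $x$ in which the first has a source in $\mathrm{an}(J)$ and consecutive ones share a source. This gives a walk from $h$ to $x$ that is open given $X\setminus\{x\}$.

By Lemma A.3(i), there is a linear system on this graph in which the coefficient $c_x$ on $V_x$ in $\mathbb L[h\mid X]$ is nonzero. Drop the noise of $h$, and replace the other standard normal noises by random signs. This preserves $c_x$ and makes all variables finitely valued. Rescale $h$ so that $|h|\le1/8$.

*A negative weight.* Let $\chi$ be an independent Bernoulli$(q)$ variable, generated at $u$, and let $\xi$ be an independent sign. Add $K\chi\xi$ to $V_x$. No other variable changes, because the edges out of the level $x$ were deleted. Set
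$$m=\frac12+h+\frac{\mathrm{sign}(c_x)}{8K}V_x.$$
For large $K$, $m\in[1/8,7/8]$. Moreover $\mathbb E[m\xi\mid\chi=1]=\mathrm{sign}(c_x)/8$.

For fixed $K$, the coefficients of $\mathbb L[h\mid X]$ converge to their original values as $q\to0$. In this limit, $\mathbb L[m\mid X]=c_xK\xi+O(1)$ on $\{\chi=1\}$, with the remainder bounded uniformly in $K$. Hence
$$\lim_{q\to0}\mathbb E\big[m(1-\mathbb L[m\mid X])\mid\chi=1\big]=-\frac{|c_x|K}{8}+O(1).$$
Choose $K$ large and then $q$ small, so that
$$\mathbb E\big[m(1-\mathbb L[m\mid X])\,\chi\big]<0.\tag{7}$$

*Realization in $\mathcal P(\mathcal G)$.* Let $k_v$ be a positive integer that encodes the value of $v^*$, together with $\chi$ if $u\in\mathrm{an}(v)$. In topological order, add $\delta_v\xi_vk_v$ to the equation for $V_v$, where the $\xi_v$ are new independent signs.

The rest of that equation takes finitely many values. So for all but finitely many $\delta_v$, the new $V_v$ determines $k_v$. The added terms, including $K\chi\xi$, have mean zero given the parents. The new law therefore belongs to $\mathcal P(\mathcal G)$. Under it, $h$ is a function of $X_J$ and $\chi$ is a function of $V_M$. For small $\delta_v$, (7) persists and $m$ remains in $(0,1)$.

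Finally, draw $Z$ with propensity score $m$. Set $W(z)=z$, $Y(0)=0$ and $Y(1)=\chi+\epsilon$. Then $\mathbb E[\tilde ZW]=\mathbb E[\tilde Z^2]>0$. As $\epsilon\downarrow0$, $\mathbb E[\tilde ZY]$ tends to the left side of (7). So $\beta_{\rm TSLS}<0$ for small $\epsilon>0$. □

*Proof of Theorem 3.2. Step 1: a second model with the same covariance matrix.* By the TSLS normal equations,
$$Y-\beta_1W=\alpha+\eta'X+e,$$
where $e$ is centered and uncorrelated with $(Z,X)$. Define a model $P_1$ as follows.

- Keep the mechanisms of $\mathrm{an}(Z\cup X)$ as they are under $P$.
- Let $H$ be an independent centered variable with the variance of $e$.
- Let $U=\alpha+\eta'X+H$.
- Generate $W$ from the linear projection of $W$ on $(Z,X,e)$ under $P$, with $H$ in place of $e$, adding independent noise with the residual variance.
- Set all remaining nodes to zero.

By Assumption 3.2, $P_1\in\mathcal P(\mathcal G)$. With true effect $\beta_1$, its observed covariance matrix is $\Sigma$. Put $P_0=P$.

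*Step 2: Gaussian replicas.* Under any distribution in $\mathcal P(\mathcal G)$, Lemma A.1(i) gives
$$r_v-\mathbb E[r_v]=\sum_{u\in T(v)}\Delta_ur_v.$$
Increments at different $u$ are uncorrelated. Let the shocks $\varepsilon_u$ be independent centered Gaussian vectors, each with the covariance matrix of $(\Delta_ur_v)_{v\in\mathcal V}$. Let $G_{v^*}$ list $\varepsilon_v$ and the stars of the parents of $v$. Set
$$G_v=\sum_{u\in\mathrm{li}(v)}\gamma_{uv}G_u+\sum_{u\in T(v)}(\varepsilon_u)_v.$$

For $u\in T(v)\setminus\{v\}$, the vector $\varepsilon_u$ can be read from the star of a nonlinear parent of $v$. So this is a linear system on $\mathcal G^+$, and $\mathrm{Var}(G_{\mathcal V})=\mathrm{Var}(V)$. Adding small independent noise to each non-shock equation gives a Gaussian system whose levels have an arbitrarily close covariance matrix.

*Step 3: two indistinguishable mixtures.* Apply Step 2 and Lemma A.4 to $P_0$ and $P_1$, and form $Y=\beta_iW+U$ in family $i\in\{0,1\}$. Take the added noise small, and then $\delta$ small. All members of both families then have observed covariance matrices within $\epsilon$ of $\Sigma$. Their fourth moments are bounded independently of these choices.

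Since $\Sigma$ is nonsingular, we can also make the two mixture laws $\bar P_0,\bar P_1$ of the observed sample each lie within $\epsilon$ of $\mathcal N(0,\Sigma)^{\otimes N}$ in total variation.

Let $E_i=\{|\hat\beta_N-\beta_i|\ge|\beta_1-\beta_0|/2\}$. At least one of $E_0,E_1$ always occurs, so
$$\bar P_0(E_0)+\bar P_1(E_1)\ge1-2\epsilon.$$
Hence $\bar P_i(E_i)\ge1/2-\epsilon$ for some $i$. The same bound then holds for some member of family $i$. □
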